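# Low Compliance Does Not Invalidate Two-Stage Least Squares Intervals When Noncompliance Is One-Sided and No Cluster Dominates

Claude

*Autonomous unpublished manuscript*

## Abstract

When few subjects in a randomized trial comply, analysts are advised to replace the two-stage least squares (TSLS) interval with a longer, possibly infinite, confidence set that is robust to weak instruments. We examine this advice for completely randomized trials of $J$ clusters, with the treated fraction bounded away from zero and one and any covariates measured on clusters and of bounded leverage. If control subjects cannot obtain the treatment, the usual cluster-robust TSLS interval misses the complier average causal effect with probability at most $\alpha+C\Delta$. Here $\Delta$ is a Berry–Esseen term for the adjusted outcomes and cluster sizes, and it is of order $J^{-1/2}$ under moment bounds. The constant $C$ does not depend on compliance, and effects may vary with cluster size. If control subjects can obtain the treatment, the relevant quantity is the observed take-up rate divided by the first-stage coefficient. Under the same moment bounds, TSLS can be reported whenever this ratio is $o(\sqrt J)$, and no valid method can promise a bounded interval beyond order $\sqrt J$.

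## 1 Introduction

Public programs are often evaluated by offering them to randomly chosen villages, schools or clinics. In such a cluster randomized trial (CRT), each person offered the program decides whether to use it. Investigators then use assignment as an instrumental variable (IV) to estimate the complier average causal effect, or CACE (Angrist, Imbens and Rubin 1996). Frequently the program does not exist in control clusters, and noncompliance is then called one-sided.

The smartcard trial in Andhra Pradesh analyzed by Kang and Keele (2018) has this form. Biometric payments were offered in 112 of 157 clusters, and take-up in many of them was below 10%. Kang and Keele warn that conventional intervals lose their justification when compliance is low. They propose an "almost exact" confidence set and, following Dufour (1997), regard its occasional infinite length as unavoidable. Yet in their simulations the 95% TSLS interval covers between 93% and 99% of the time and is much shorter.

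In this paper, we show that the warning does not apply under one-sided noncompliance, provided no cluster dominates the trial. Some such proviso underlies every method based on a Normal approximation. We bound the noncoverage of TSLS in each finite population, at the Berry–Esseen rate, with no condition on the strength of the instrument. The bound holds even with a single complier, and it becomes smaller as the instrument weakens.

The reason is that TSLS fails only when a weak first stage is combined with high endogeneity. Under one-sided noncompliance the first stage is a sum of nonnegative terms, so it can be weak only if take-up is concentrated in a few clusters. Those clusters carry little of the variation in outcomes, so endogeneity is then low.

We first review the design and existing methods. We then state the coverage bound, extend it to two-sided noncompliance, and show where it must stop. We close by returning to the smartcard trial. Proofs are in the supplementary materials.

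## 2 Review of Cluster Randomized Trials and Noncompliance

### 2.1 Notation

Cluster $j=1,\dots,J$ contains $n_j$ of the $n$ units, and its share is $s_j=n_j/n$. It has assignment $Z_j\in\{0,1\}$ and a vector $x_j$ of pretreatment covariates that includes the constant. There are $m$ treated clusters, and we put $\pi_1=m/J$ and $\pi_0=1-\pi_1$.

Under assignment $z$, the cluster has total outcome $Y_j^{(z)}$, and $D_j^{(z)}$ of its units take the treatment. The observed totals are $Y_j$ and $D_j$. Potential outcomes are fixed, and all probabilities refer to the assignment.

We write $\|\cdot\|_k$ for the $\ell_k$ norm. The standard Normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. We fix $\alpha\in(0,1)$ and let $q=\Phi^{-1}(1-\alpha/2)$.

### 2.2 Assumptions

**Assumption 1 (Randomization).** All sets of $m$ treated clusters are equally likely, and $\min(\pi_0,\pi_1)\ge\pi_*>0$.

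**Assumption 2 (IV conditions).** A unit's outcome depends only on its own treatment receipt. There are no defiers, and there is at least one complier.

**Assumption 3 (Covariates).** The matrix $\Sigma=\sum_j s_jx_jx_j^\top$ is invertible, and $x_j^\top\Sigma^{-1}x_j\le B$ for all $j$.

Without covariates, $x_j=1$ and Assumption 3 holds with $B=1$. Let $n_{\rm CO}$, $n_{\rm AT}$ and $n_{\rm NT}$ count the compliers, always-takers and never-takers. Noncompliance is *one-sided* if $n_{\rm AT}=0$.

### 2.3 Complier Average Causal Effect

Under Assumption 2, the CACE is
$$
\tau=\frac1{n_{\rm CO}}\sum_j\big(Y_j^{(1)}-Y_j^{(0)}\big).
$$
We call $A=Y-\tau D$ the adjusted outcome. Its population total is the same under both assignments. Its cluster totals $A_j^{(1)}$ and $A_j^{(0)}$ differ when complier effects vary across clusters.

## 3 Review of Existing Methods

### 3.1 The TSLS Interval

For a variable $X$ with cluster totals $X_j$, regress its unit-level values on $(x_j,Z_j)$. Let $\widehat X$ be $n$ times the coefficient of $Z_j$. Then $\widehat X=\sum_j\psi_jX_j$ for weights $\psi_j$ that do not depend on $X$. Let $r(X)$ be the vector whose $j$th entry is $\psi_j$ times the sum of the residuals in cluster $j$.

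The TSLS estimator and its interval, with the standard error of Liang and Zeger (1986), are
$$
\widehat\tau=\frac{\widehat Y}{\widehat D},\qquad
{\rm CI}=\Big\{t:\ |t-\widehat\tau|\le q\,\frac{\|r(Y-\widehat\tau D)\|_2}{|\widehat D|}\Big\}.
$$
We set ${\rm CI}=\mathbb R$ if the regressors are collinear or $\widehat D=0$. Design-based justifications of such intervals assume full compliance (Su and Ding 2021) or a strong instrument (Schochet 2024).

### 3.2 Methods for Weak Instruments

The standard alternative inverts the test of Anderson and Rubin (1949). Imbens and Rosenbaum (2005), Kang, Peck and Keele (2018) and Kang and Keele (2018) give randomization-based versions. Aronow, Chang and Lopatto (2024) prove asymptotic validity uniformly in instrument strength, under fourth-moment and correlation bounds. Zhong, Johansson and Zhang (2024) use a first-stage test to choose between this set and the conventional interval. With Normal critical values, the set is unbounded whenever the first-stage $F$ statistic is below $q^2$.

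The closest results to ours are those of Lee, McCrary, Moreira and Porter (2022) and Angrist and Kolesár (2024). They work in the Gaussian limit model of Staiger and Stock (1997), where the usual 95% interval is valid if the endogeneity correlation is at most about 0.565 in absolute value. There, low endogeneity is an assumption to be defended in each application. We derive it from one-sided noncompliance in the cases where it is needed. We also cannot use the Gaussian model, because a first stage driven by a few clusters is not close to Normal.

Hansen and Bowers (2009) avoid a random denominator differently. They study the effect on the subjects who were actually treated, a target that changes with the assignment.

## 4 Properties of the TSLS Interval

### 4.1 Fixed Population

Consider the population version of the regression in Section 3.1, in which every unit appears under both assignments, with weights $\pi_1$ and $\pi_0$. Let $a_j^{(z)}$ and $d_j^{(z)}$ be the cluster sums of its residuals for $A$ and $D$. Without covariates,
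$$
a_j^{(z)}=A_j^{(z)}-s_j\sum_lA_l^{(z)},\qquad d_j^{(z)}=D_j^{(z)}-s_j\sum_lD_l^{(z)} .
$$
Define
$$
\sigma^2=\sum_z\frac{\|a^{(z)}\|_2^2}{\pi_z},\qquad
V=\sum_z\frac{\|d^{(z)}\|_2^2}{\pi_z},\qquad F=\frac{n_{\rm CO}^2}{V}.
$$
The quantity $F\in(0,\infty]$ is the population counterpart of the first-stage $F$ statistic. If $\sigma=0$ the interval always covers, so we assume $\sigma>0$. Put
$$
L=\frac{\|a^{(1)}\|_3^3+\|a^{(0)}\|_3^3}{\sigma^3},\qquad \omega=\|s\|_2,\qquad \Delta=L+\omega .
$$
Thus $\Delta$ is small exactly when no cluster dominates the residual variation or the sample size. Finally, define the observable ratio
$$
\widehat\kappa=\frac{\min\big(\sum_jD_j,\ n-\sum_jD_j\big)}{|\widehat D|},
$$
with $\widehat\kappa=\infty$ when ${\rm CI}=\mathbb R$. It is the overall take-up rate, or its complement if smaller, divided by the absolute first-stage coefficient.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are constants $C,c>0$, depending only on $\alpha$, $\pi_*$ and $B$, such that the following hold for every $J$ and every population.*

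*(a) If noncompliance is one-sided, then*
$$
{\rm P}(\tau\notin{\rm CI})\le\alpha+C\Delta-\frac c{1+F}.
$$

*(b) Under any pattern of noncompliance, and for every $\kappa\ge1$,*
$$
{\rm P}(\tau\notin{\rm CI},\ \widehat\kappa\le\kappa)\le\alpha+C\Delta+C\kappa^2\Delta^2-\frac c{1+F}.
$$

In part (a), the strength of the instrument appears only in a term that improves coverage. If $F$ is bounded and $\Delta$ is small enough, the interval is conservative. Without covariates, it is also bounded as soon as one person takes the treatment.

The term $\Delta$ does not conceal a requirement on compliance. Under one-sided noncompliance and a common CACE across clusters, $A_j^{(1)}=A_j^{(0)}=Y_j^{(0)}$, so $\Delta$ does not involve compliance at all. With heterogeneous effects and no covariates, suppose outcomes and cluster sizes are bounded and $\|a^{(0)}\|_2^2/J$ is bounded below. Then $\Delta=O(J^{-1/2})$ uniformly over all one-sided compliance patterns.

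Some term of this kind is necessary. Suppose there is one complier, whose outcome is 1 under either assignment, and everyone else is a never-taker with outcome 0. Then $\tau=0$, but without covariates ${\rm CI}=\{1\}$ whenever the complier is treated.

The next result gives the mechanism behind Theorem 1. When $V>0$, define the endogeneity correlation
$$
\rho=\frac1{\sigma\sqrt V}\sum_z\frac{a^{(z)}\cdot d^{(z)}}{\pi_z}.
$$

**Proposition 1.** *Under Assumptions 1–3, with $V>0$ and $C$ depending only on $\pi_*$ and $B$,*
$$
|\rho|^3\le C\,L\sqrt F\,\Big(1+\frac{\min(n_{\rm AT},n_{\rm NT})}{n_{\rm CO}}\Big).
$$

If noncompliance is one-sided and $L=O(J^{-1/2})$, then $F$ is at least of order $\rho^6J$. A weak first stage and high endogeneity can coexist, when $L$ is small, only if always-takers and never-takers both far outnumber the compliers.

Theorem 1 also depends on cancellation between the two ends of the interval. Each end taken alone is less accurate.

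**Proposition 2.** *Suppose Assumptions 1–3 hold and noncompliance is one-sided. The probability that $\tau$ lies below ${\rm CI}$ is at most $\alpha/2+C\sqrt\Delta$, and so is the probability that it lies above, with $C$ depending only on $\alpha$, $\pi_*$ and $B$. The square root cannot be improved: there are such populations with $\Delta=O(J^{-1/2})$ in which the first probability equals*
$$
\alpha/2+\{q^3\phi(q)+o(1)\}J^{-1/4}.
$$

### 4.2 Growing Population

We now let $J\to\infty$ with $\alpha$, $\pi_*$ and $B$ fixed.

**Corollary 1.** *Suppose Assumptions 1–3 hold and noncompliance is one-sided. If $\max_{j,z}|a_j^{(z)}|/\sigma\to0$ and $\max_js_j\to0$, then $\liminf{\rm P}(\tau\in{\rm CI})\ge1-\alpha$. If*
$$
\frac1J\sum_{j,z}|a_j^{(z)}|^3=O\{(\sigma^2/J)^{3/2}\}\quad\text{and}\quad\frac1J\sum_jn_j^2=O\{(n/J)^2\},
$$
*then ${\rm P}(\tau\in{\rm CI})\ge1-\alpha-O(J^{-1/2})$.*

Neither statement restricts the compliance rate. Under two-sided noncompliance, Theorem 1(b) suggests reporting the TSLS interval when $\widehat\kappa$ is below a cutoff $\kappa_J\ge1$. The next result finds the order of the largest usable cutoff.

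**Proposition 3.** *Let $\alpha<1/2$ and $b_0\ge2$. Let $\mathcal P_J$ contain the trials that satisfy Assumptions 1–3 and have $\Delta\le b_0/\sqrt J$.*

*(a) If $\kappa_J/\sqrt J\to0$, report ${\rm CI}$ when $\widehat\kappa\le\kappa_J$ and $\mathbb R$ otherwise. This procedure has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P_J$.*

*(b) If $\kappa_J/\sqrt J\to\infty$, the worst-case coverage of that procedure tends to zero along even $J$. Moreover, no confidence set with uniform asymptotic coverage $1-\alpha$ over $\mathcal P_J$ is bounded whenever $\widehat\kappa\le\kappa_J$.*

Part (b) is a design-based form of the arguments of Gleser and Hwang (1987) and Dufour (1997). It moves $\tau$ arbitrarily far without changing the data. Many always-takers then have extreme adjusted outcomes together, so no single cluster dominates. Without always-takers, the same change would make one cluster dominate.

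## 5 The Smartcard Intervention Revisited

For time to collect a payment, Kang and Keele (2018) report a TSLS interval of $[-100.05,-20.06]$ minutes and an almost exact interval of $[-82.26,26.36]$. Noncompliance was one-sided, so our results give no reason to distrust the first interval on account of low take-up. We have not reanalyzed the data, and the theorem does not certify a numerical coverage level at $J=157$.

The two point estimates also differ, and this can be explained exactly. Let $\bar n_T$ and $\bar n_C$ be the mean cluster sizes in the two arms, $\bar y_T$ and $\bar y_C$ the unit-level mean outcomes, and $\widehat p$ the take-up rate in the treated arm. The almost exact estimator contrasts cluster totals, so without covariates
$$
\widehat\tau_{\rm AE}=\frac{\bar n_T\bar y_T-\bar n_C\bar y_C}{\bar n_T\,\widehat p}
=\widehat\tau+\frac{\bar y_C}{\widehat p}\Big(1-\frac{\bar n_C}{\bar n_T}\Big).
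$$
The gap involves no treated outcome, so it is not evidence of effect heterogeneity. It reflects chance imbalance in cluster sizes and the known sensitivity of such estimators to the origin of the outcome scale (Middleton and Aronow 2015).

## 6 Discussion

When noncompliance is one-sided and no cluster dominates, low compliance makes the TSLS interval long but does not make it invalid. Under the moment conditions of Corollary 1, its coverage shortfall is $O(J^{-1/2})$ at every compliance rate, and no first-stage test is needed.

Our results have three limits. We have not computed the constants. The bounds say nothing when a few clusters dominate, where the exact permutation interval for homogeneous effects keeps its value. Finally, we have not treated stratified designs, unit-level covariates or multiple instruments.

## Supplementary Materials

Throughout, $C$, $c$, $O(\cdot)$ and $\lesssim$ involve positive constants that depend only on $\alpha$, $\pi_*$ and $B$. "Small" means below such a constant. After a linear change of covariates, $\Sigma=I$ and $\|x_j\|_2^2\le B$, so the dimension of $x_j$ is at most $B$. Note that $1/J\le\omega^2$ and $\Delta\le2$.

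### A. Preliminary Lemmas

**Lemma 1.** *For $r,w\in\mathbb R^J$ and $t\in\mathbb R$,*
$$
|r\cdot w|^3\le\|r\|_3^3\,\|w\|_1\|w\|_2^2, \tag{1}
$$
$$
\|r-tw\|_2^2\ge\|r\|_2^2+\tfrac12t^2\|w\|_2^2-2\big(|t|\,\|w\|_1\|r\|_3^3\big)^{1/2}. \tag{2}
$$

*Proof.* Hölder's inequality gives $|r\cdot w|\le\|r\|_3\|w\|_{3/2}$, and Cauchy–Schwarz gives $(\sum_j|w_j|^{3/2})^2\le\|w\|_1\|w\|_2^2$. This proves (1). Put $x=t^2\|w\|_2^2$ and $y=|t|\|w\|_1\|r\|_3^3$. By (1) and the arithmetic–geometric mean inequality, $2|t\,r\cdot w|\le2(xy)^{1/3}\le x/2+\sqrt y+\sqrt y$. This proves (2). ∎

Call $S_\gamma=\sum_j(Z_j-\pi_1)\gamma_j$ a *linear statistic* with coefficients $\gamma$. Every centered sum $\sum_j\{f_j(Z_j)-{\rm E}f_j(Z_j)\}$ is one, with $\gamma_j=f_j(1)-f_j(0)$. Centering $\gamma$ leaves $S_\gamma$ unchanged and at most doubles $\|\gamma\|_3$. We use three known facts:
$$
{\rm Cov}(S_\gamma,S_{\gamma'})=\pi_1\pi_0\tfrac J{J-1}\,\gamma\cdot\gamma'\quad\text{if }\textstyle\sum_j\gamma_j=0, \tag{3}
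$$
$$
{\rm P}(|S_\gamma|>t\|\gamma\|_2)\le4e^{-t^2/2}, \tag{4}
$$
$$
\sup_t\Big|{\rm P}(S_\gamma\le t)-\Phi\Big(\frac t{\sqrt{{\rm Var}\,S_\gamma}}\Big)\Big|\lesssim\frac{\|\gamma\|_3^3}{({\rm Var}\,S_\gamma)^{3/2}}. \tag{5}
$$
Inequality (4) is Hoeffding's bound applied to the positive and negative parts of $\gamma$. It is valid because the $Z_j$ are negatively associated (Joag-Dev and Proschan 1983). Inequality (5) is a case of the theorem of Bolthausen (1984).

The next lemma controls nonlinear remainders, in the spirit of the concentration method of Chen and Shao (2007).

**Lemma 2.** *Let $\Lambda=1+\max_{i\le N}|S_{\gamma_i}|$, where each $\|\gamma_i\|_2\le1$ and $N\lesssim1$. If ${\rm Var}\,S_\gamma\gtrsim1$ and $\|\gamma\|_3^3\le h$, then ${\rm P}(|S_\gamma-t|\le h\Lambda^2)\lesssim h$ for every $t$.*

*Proof.* We may assume that $h$ is small and, after enlarging $h$ by a constant factor, that $\gamma$ is centered. Then $\|\gamma\|_2\gtrsim1$, $\|\gamma\|_\infty\le h^{1/3}$, and $J^{-1/2}\le\|\gamma\|_3^3/\|\gamma\|_2^3\lesssim h$.

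Split the clusters into two blocks by fair coin tosses. Within either block:

- the size has mean $J/2$ and variance $J/4$;
- $\sum\gamma_j^2$ has mean $\|\gamma\|_2^2/2$ and variance at most $\|\gamma\|_\infty^2\|\gamma\|_2^2/4$;
- $\sum\gamma_j$ has mean zero and variance $\|\gamma\|_2^2/4$.

By Chebyshev's inequality, there is a split in which each block has at least $J/3$ clusters and a sum of squares of $\gamma$, about the block mean, of at least $\|\gamma\|_2^2/4$. Fix this split.

Let $E$ be the event that the treated fraction in each block is within $\pi_*/2$ of $\pi_1$. It is determined by the assignments in either block, and (4) gives ${\rm P}(E^c)\lesssim e^{-cJ}\lesssim h$. Given the assignments in one block, the other block is completely randomized. On $E$, (5) therefore shows that $S_\gamma$ falls in any interval of length $u$ with conditional probability $O(u+h)$.

For $b=1,2$, let $\Lambda_b$ be the largest absolute contribution of block $b$ to any $S_{\gamma_i}$. Then $\Lambda\le1+2\max_b\Lambda_b$, and ${\rm E}\Lambda_b^2\lesssim1$ by (4). Conditioning on block $b$ in the $b$th term gives
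$$
{\rm P}(|S_\gamma-t|\le h\Lambda^2)\le{\rm P}(E^c)+\sum_b{\rm P}\{E,\ |S_\gamma-t|\le h(1+2\Lambda_b)^2\}\lesssim h.\qquad∎
$$

### B. Population Residuals and Proof of Proposition 1

The population residuals $e_j^{(z)}$ of a variable $X$ are given by
$$
X_j^{(z)}=s_j\{x_j^\top\beta+\theta(z-\pi_1)\}+e_j^{(z)}, \tag{6}
$$
where $\beta=\sum_{j,z}\pi_zx_jX_j^{(z)}$ and $\theta=\sum_j(X_j^{(1)}-X_j^{(0)})$. They satisfy
$$
\sum_{j,z}\pi_zx_je_j^{(z)}=0,\qquad\sum_je_j^{(1)}=\sum_je_j^{(0)}=0. \tag{7}
$$
For $X=A$ we have $e=a$ and $\theta=0$. For $X=D$ we have $e=d$ and $\theta=n_{\rm CO}$.

Since $D\ge0$, equation (6) gives $\|d^{(z)}\|_1\lesssim n_{\rm CO}+n_{\rm AT}$. The variable $1-D$ is also nonnegative and has residuals $-d$. Hence
$$
\|d^{(z)}\|_1\lesssim n_{\rm CO}+\min(n_{\rm AT},n_{\rm NT}).
$$
Applying (1) to each $a^{(z)}\cdot d^{(z)}$ and dividing by $\sigma^3V^{3/2}$ proves Proposition 1. ∎

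### C. Linearization

When ${\rm CI}\ne\mathbb R$, put $w=r(D)/\widehat D$. By linearity, $\widehat\tau-\tau=\widehat A/\widehat D$ and $r(Y-\widehat\tau D)=r(A)-\widehat Aw$. Therefore
$$
\tau\notin{\rm CI}\iff|\widehat A|>q\,\|r(A)-\widehat Aw\|_2. \tag{8}
$$
This event is unchanged if $A$ and $D$ are rescaled separately. In Sections C–E we divide $A$ by $\sigma$ and $D$ by $n_{\rm CO}$, keeping $\widehat\kappa$ at its original value. Put $\nu=F^{-1/2}$ and $\eta=\rho\nu$, with $\eta=0$ if $V=0$. Then $|\eta|\le\nu$.

For $e\in\{a,d\}$, define $\tilde e_j=(Z_j-\pi_1)e_j^{(Z_j)}/(\pi_1\pi_0)$. For every assignment, $\|\tilde a\|_2^2\le1/\pi_*$ and $\|\tilde d\|_2^2\le\nu^2/\pi_*$. Define the linear statistics
$$
W=\sum_j\tilde a_j,\qquad Q=\|\tilde a\|_2^2-1,\qquad G=\tilde a\cdot\tilde d-\eta,\qquad H=\|\tilde d\|_2^2-\nu^2.
$$
The coefficients of $W$ are $a^{(1)}/\pi_1+a^{(0)}/\pi_0$, so (3) gives
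$$
\sigma_W^2:={\rm Var}\,W=\tfrac J{J-1}\big(1-\|a^{(1)}-a^{(0)}\|_2^2\big)\le\tfrac J{J-1}. \tag{9}
$$
Let $\sigma_*^2=\alpha q^2/8$. Chebyshev's inequality and (5) give
$$
\begin{aligned}
&{\rm P}(|W|\ge q/2)\le\alpha/2&&\text{if }\sigma_W\le\sigma_*,\\
&\sup_t|{\rm P}(W\le t)-\Phi(t/\sigma_W)|\lesssim L&&\text{if }\sigma_W>\sigma_*.
\end{aligned}\tag{10}
$$

Let $u_j$ be $x_j$ with $(Z_j-\pi_1)/\sqrt{\pi_1\pi_0}$ appended. Put $M=\sum_js_ju_ju_j^\top$ and $U_e=\sum_ju_je_j^{(Z_j)}$. Then ${\rm E}M=I$, and ${\rm E}U_e=0$ by (7). So the entries of $M-I$, $U_a$ and $U_d$ are linear statistics whose coefficients have $\ell_2$ norms $O(\omega)$, $O(1)$ and $O(\nu)$, respectively.

Let $\Lambda$ be one plus the maximum of $|S_\gamma|/\|\gamma\|_2$ over these entries and $Q,G,H$, omitting any with $\gamma=0$. By (4),
$$
{\rm P}(\Lambda>t)\lesssim e^{-ct^2}. \tag{11}
$$

**Lemma 3.** *When $\omega\Lambda$ is small, the regressors are not collinear, $\psi_j\ge1$ for every treated cluster, and*
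$$
\widehat A=W+O(\omega\Lambda^2),\qquad\widehat D=1+O(\nu\Lambda),
$$
$$
\|r(A)-\tilde a\|_2\lesssim\omega\Lambda,\qquad\|r(D)-\tilde d\|_2\lesssim\omega\Lambda\nu .
$$
*If also $\widehat D\ne0$, then $\|w\|_1\lesssim\widehat\kappa$.*

*Proof.* The $u_j$ are bounded and $M^{-1}=I+O(\omega\Lambda)$. The weight $\psi_j$ is the last entry of $M^{-1}u_j/\sqrt{\pi_1\pi_0}$. Thus $\psi_j=(Z_j-\pi_1)/(\pi_1\pi_0)+O(\omega\Lambda)$. For a treated cluster the leading term is $1/\pi_1\ge1/(1-\pi_*)$, so $\psi_j\ge1$.

By (6), $\widehat X-\theta$ is the last entry of $M^{-1}U_e/\sqrt{\pi_1\pi_0}$. The last entry of $U_e/\sqrt{\pi_1\pi_0}$ is $\sum_j\tilde e_j$. This gives the first two estimates.

The sum of the sample residuals in cluster $j$ is $e_j^{(Z_j)}-s_ju_j^\top M^{-1}U_e$. The subtracted vector has $\ell_2$ norm $O(\omega\|U_e\|_2)$. Together with the estimate of $\psi_j$, this gives the next two.

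The same residual sum equals $X_j-s_ju_j^\top M^{-1}\sum_lu_lX_l$, so $\|r(X)\|_1\lesssim\sum_j|X_j|$. Apply this, in the original units, to $D$ and to $1-D$. Since $r(1-D)=-r(D)$, the last claim follows. ∎

### D. Two Bounds on Noncoverage

Write $g=\|r(A)\|_2^2$, $b=r(A)\cdot w$ and $v=\|w\|_2^2$. The first bound is coarse, but it applies however weak the instrument is.

**Lemma 4.** *Let $\kappa\ge1$, and suppose $\zeta=(\kappa\Delta)^{1/2}$ is small. The event $\mathcal G_0=\{\Lambda\le\Delta^{-1/6}\}$ has probability $1-O(\Delta)$. On $\mathcal G_0$, if $\widehat\kappa\le\kappa$ and $\tau\notin{\rm CI}$, then*
$$
{\rm sign}(\widehat A)\,W\ge q+c\min(v,1)-C\zeta .
$$

*Proof.* The probability bound follows from (11). The coefficients of $Q$ have $\ell_2$ norm $O(L^{2/3})$, because $\|\cdot\|_4\le\|\cdot\|_3$. On $\mathcal G_0$ we have $\omega\Lambda\le\Delta^{5/6}$, so Lemma 3 gives
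$$
|g-1|\lesssim\Delta^{1/2},\qquad|\widehat A-W|\lesssim\Delta^{2/3},\qquad\|r(A)\|_3\lesssim L^{1/3}+\omega\Lambda\lesssim\Delta^{1/3},
$$
and $\|w\|_1\lesssim\kappa$. Combining (2), (8) and $|\widehat A|^{1/2}\le1+\widehat A^2$ yields
$$
\widehat A^2>q^2\{1+\widehat A^2v/2-C\zeta(1+\widehat A^2)\}.
$$
For small $\zeta$ this first gives $\widehat A^2\ge q^2/2$. Substituting that bound into $\widehat A^2v/2$ gives $|\widehat A|\ge q+c\min(v,1)-C\zeta$. Finally, $|\widehat A-W|\lesssim\zeta$. ∎

The second bound is precise when $\nu$ is small. Expansions of this type are classical in Gaussian IV models (Rothenberg 1984). Here the first stage need not be close to Normal.

**Lemma 5.** *Suppose $\sigma_W>\sigma_*$, and put $h=\Delta+\nu^3+|\eta|\nu$. The probabilities that $\tau$ lies below and above ${\rm CI}$ are, respectively,*
$$
\bar\Phi\Big(\frac{q\mp q^2\eta+q^3\nu^2/2}{\sigma_W}\Big)+O(h).
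$$

*Proof.* Put $\delta=(\Delta+\nu^3)^{1/3}$. We may assume $\delta$ is small, since otherwise the claim is trivial.

Let $k_j=\sum_z(|a_j^{(z)}|+|d_j^{(z)}|)$, so that $\|k\|_3\lesssim\delta$. The $j$th coefficient of $W$ is $O(k_j)$, and those of $Q,G,H$ are $O(k_j^2)$. Hence the coefficients of $Q,G,H$ have $\ell_2$ norm $O(\delta^2)$. By (3), their covariances with $W$ are $O(\delta^3)$.

Let $\mathcal G_1=\{\delta\Lambda\le\varepsilon\}$. Choose the constant $\varepsilon$ so that, on this event, Lemma 3 applies and $1/2\le\widehat D\le2$. By (11), ${\rm P}(\mathcal G_1^c)\lesssim\delta^3$. On $\mathcal G_1$, Lemma 3 and $1/\widehat D=1+O(\nu\Lambda)$ give
$$
g=1+Q+O(h\Lambda^2),\qquad b=\eta+G+O(h\Lambda^2),\qquad v=\nu^2+H+O(h\Lambda^2). \tag{12}
$$
They also give $|g-1|\lesssim\delta^2\Lambda$, $|b|\lesssim|\eta|+\delta^2\Lambda$ and $v\lesssim\nu^2$. All three are small, and their squares are $O(h\Lambda^2)$ because $\eta^2\le|\eta|\nu$.

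By (8), the interval misses exactly when $(1-q^2v)\widehat A^2+2q^2b\widehat A-q^2g>0$. Since $\widehat D>0$, $\tau$ lies below it when $\widehat A>t_+$ and above it when $-\widehat A>t_-$, where
$$
t_\pm=\frac{\mp q^2b+\{q^4b^2+q^2g(1-q^2v)\}^{1/2}}{1-q^2v}.
$$
Taylor expansion at $(g,b,v)=(1,0,0)$ gives
$$
t_\pm=q+\tfrac q2(g-1)\mp q^2b+\tfrac{q^3}2v+O\{(g-1)^2+b^2+v^2\}.
$$
Substituting (12), we obtain on $\mathcal G_1$
$$
\pm\widehat A-t_\pm=W_\pm-\big(q\mp q^2\eta+\tfrac{q^3}2\nu^2\big)+O(h\Lambda^2),
$$
where
$$
W_\pm=\pm W-\tfrac q2Q\pm q^2G-\tfrac{q^3}2H.
$$

Each $W_\pm$ is a linear statistic with variance $\sigma_W^2+O(\delta^3)$ and coefficients of $\ell_3$ norm $O(\delta)$. By Lemma 2, dropping the remainder changes each probability by $O(h)$. Now apply (5). Replacing the variance by $\sigma_W^2$ costs a further $O(\delta^3)$. ∎

### E. Proof of Theorem 1

*Part (b).* Let $\mathcal M=\{\tau\notin{\rm CI},\ \widehat\kappa\le\kappa\}$. We may assume that $\kappa\Delta$ is smaller than a constant, which is chosen last. Otherwise the bound holds by taking $C$ large. There are three cases, the last two separated by a small constant $\nu_0$.

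*Case 1: $\sigma_W\le\sigma_*$.* By Lemma 4 and (10),
$$
{\rm P}(\mathcal M)\le{\rm P}(|W|\ge q/2)+C\Delta\le\alpha/2+C\Delta.
$$

*Case 2: $\sigma_W>\sigma_*$ and $\nu\le\nu_0$.* If no assignment in $\mathcal G_1$ has $\widehat\kappa\le\kappa$, then ${\rm P}(\mathcal M)\le C\delta^3\le\alpha/2$.

Otherwise fix such an assignment. In the original units it has $|\widehat D|\le2n_{\rm CO}$. Every assignment has $\sum_jD_j\ge n_{\rm AT}$ and $n-\sum_jD_j\ge n_{\rm NT}$. It follows that $\min(n_{\rm AT},n_{\rm NT})\le2\kappa n_{\rm CO}$, and Proposition 1 gives
$$
|\eta|^3\lesssim\kappa L\nu^2. \tag{13}
$$

Add the two probabilities in Lemma 5. Their arguments are positive, so by (9) we may replace $\sigma_W$ by 1 in an upper bound, at a cost of $O(1/J)$. In the Taylor expansion about $q$, the terms linear in $\eta$ cancel. This leaves
$$
{\rm P}(\mathcal M)\le\alpha-q^3\phi(q)\nu^2+C(\Delta+\nu^3+|\eta|\nu).
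$$
Choose $\nu_0$ so that $C\nu^3\le q^3\phi(q)\nu^2/4$. By (13) and Young's inequality with exponents $6$ and $6/5$,
$$
C|\eta|\nu\le C'(\kappa L)^{1/3}\nu^{5/3}\le\tfrac14q^3\phi(q)\nu^2+C''(\kappa L)^2.
$$
Hence ${\rm P}(\mathcal M)\le\alpha+C\Delta+C\kappa^2\Delta^2-c\nu^2$.

*Case 3: $\sigma_W>\sigma_*$ and $\nu>\nu_0$.* By Lemma 4, $\mathcal M\cap\mathcal G_0$ is contained in $\mathcal R=\{|W|\ge q-C\zeta\}$. By (9) and (10), ${\rm P}(\mathcal R)\le\alpha+C\zeta$. We will find a part of $\mathcal R$ that has probability bounded below and does not meet $\mathcal M$.

For $0<\ell\le1$, let $\mathcal I=[q,q+\ell]$. Let $p_\ell\gtrsim\ell$ be its probability under $N(0,\sigma_W^2)$.

An assignment conditioned on $Z_j=z$ can be generated from an unconditioned one. If $Z_j\ne z$, swap cluster $j$ with a uniformly chosen cluster in arm $z$. This changes $W$ by $O(L^{1/3})$. So (10) gives ${\rm P}(W\in\mathcal I\mid Z_j=z)=p_\ell+O(L^{1/3})$ for all $j$ and $z$. Consequently,
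$$
{\rm E}\big[\|\tilde d\|_2^2\,1\{W\in\mathcal I\}\big]=\sum_{j,z}\frac{(d_j^{(z)})^2}{\pi_z}{\rm P}(W\in\mathcal I\mid Z_j=z)=\nu^2\{p_\ell+O(L^{1/3})\}.
$$
Assignments with $\|\tilde d\|_2^2<\nu^2/2$ contribute at most $\nu^2\{p_\ell+O(L)\}/2$ to this expectation. Since $\|\tilde d\|_2^2\le\nu^2/\pi_*$ always,
$$
{\rm P}\big(W\in\mathcal I,\ \|\tilde d\|_2^2\ge\nu^2/2\big)\ge c_1\ell-CL^{1/3}. \tag{14}
$$

Let $\mathcal E$ be the intersection of the event in (14) with $\{\Lambda\le\lambda\}$, where $\lambda\ge1$. For fixed $\lambda$ and small enough $\Delta$, we have $\mathcal E\subset\mathcal G_0$. On $\mathcal E$, Lemma 3 then gives
$$
\|r(D)\|_2\ge\nu/2,\qquad|\widehat D|\le1+C\nu\lambda\le(\nu_0^{-1}+C)\nu\lambda.
$$
Thus on $\mathcal E\cap\mathcal M$ we have $v\gtrsim\lambda^{-2}$. Lemma 4 then forces $|W|\ge q+c_2\lambda^{-2}-C\zeta$, where $c_2\le1$ does not depend on $\lambda$.

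Set $\ell=c_2/(2\lambda^2)$. By (11), we can fix $\lambda$ so large that ${\rm P}(\Lambda>\lambda)\le c_1\ell/2$. For small enough $\kappa\Delta$, the lower bound on $|W|$ exceeds $q+\ell$, so $\mathcal E\cap\mathcal M$ is empty. Since $\mathcal E\subset\mathcal R$,
$$
{\rm P}(\mathcal M)\le{\rm P}(\mathcal G_0^c)+{\rm P}(\mathcal R)-{\rm P}(\mathcal E)\le\alpha+C(\zeta+\Delta^{1/3})-c_1\ell/2\le\alpha-c_1\ell/4.
$$

Because $\min(\nu^2,1)\ge1/(1+F)$, the three cases prove (b).

*Part (a).* Suppose noncompliance is one-sided. When $\omega\Lambda$ is small, Lemma 3 gives $\widehat D=\sum_j\psi_jD_j\ge\sum_jD_j$. So either ${\rm CI}=\mathbb R$, or $\widehat D>0$ and $\widehat\kappa\le1$. By (11), $\omega\Lambda$ fails to be small with probability $O(\omega)$. Apply (b) with $\kappa=1$ and use $\Delta^2\le2\Delta$. ∎

Corollary 1 follows from part (a). Indeed $L\le\max_{j,z}|a_j^{(z)}|/\sigma$ and $\omega^2\le\max_js_j$, and the two moment conditions give $\Delta=O(J^{-1/2})$.

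### F. Proof of Proposition 2

We may assume $\Delta$ is small. As in the proof of Theorem 1(a), a miss on $\mathcal G_0$ has $\widehat D>0$ and $\widehat\kappa\le1$. If $\tau$ lies below the interval, then $\widehat A>0$, and Lemma 4 gives $W\ge q-C\sqrt\Delta$. By (9) and (10), this has probability at most $\alpha/2+C\sqrt\Delta$. The other end is handled in the same way.

For sharpness, take $J$ even, $m=J/2$, $n_j=1$, no covariates and no treatment effect. Let an even number $K\sim J^{1/4}$ of units be compliers, each with outcome $2qJ^{1/4}$. Let the rest be never-takers, half with outcome $1$ and half with outcome $-1$.

Direct calculation gives $\sigma^2\sim4J$, $V\sim2K$ and $\Delta=O(J^{-1/2})$, as well as
$$
\nu^2\sim2J^{-1/4},\qquad\eta\sim2qJ^{-1/4},\qquad\sigma_W^2=J/(J-1).
$$
In Lemma 5, the first argument of $\bar\Phi$ is $q-\{q^3+o(1)\}J^{-1/4}$, and $h=O(J^{-3/8})$. The result follows. ∎

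### G. Proof of Proposition 3

Part (a) follows from Theorem 1(b).

For part (b), take $J$ even, $m=J/2$, $n_j=1$ and no covariates. Unit 1 is a complier whose potential outcomes are both 0. There are $J/2$ always-takers with outcome 1, and the rest are never-takers with outcome 0. Then $\tau=0$, $a_j^{(z)}=\pm1/2$, $\sigma^2=J$ and $\Delta=5/(4\sqrt J)$.

By (5), $\widehat Y/\sqrt J$ converges in law to $N(0,1)$. Also $\widehat D=\widehat Y+2Z_1$. Hence $\widehat\kappa=O_P(\sqrt J)$ and $\widehat\tau=1+O_P(J^{-1/2})$. Moreover,
$$
\|r(Y-\widehat\tau D)\|_2\le2\|Y-\widehat\tau D\|_2\le2+2|1-\widehat\tau|\sqrt J=O_P(1).
$$
So ${\rm P}(\widehat\kappa\le\kappa_J)\to1$ while the interval shrinks to the point 1. Its coverage tends to zero.

Now let $\mathcal C$ be any confidence set, a function of the observed data, with noncoverage at most $\alpha+o(1)$ over $\mathcal P_J$. Alter the population in two ways, each of which makes $\tau=t$:

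- Set the complier's treated outcome to $t$. The data are unchanged when $Z_1=0$.
- Set the complier's untreated outcome to $-t$. The data are unchanged when $Z_1=1$.

As $t\to\infty$, the vector $-A^{(z)}/t$ tends to the indicator of $J/2$ units in the first population and of $J/2+1$ units in the second. Both populations therefore belong to $\mathcal P_J$ when $J$ is large and $t$ is large enough given $J$.

There are finitely many assignments. We can thus choose such a $t$ outside every bounded set that $\mathcal C$ reports in the original population. Coverage in the two altered populations then implies that, in the original one,
$$
{\rm P}(\mathcal C\text{ is bounded},\ Z_1=z)\le\alpha+o(1),\qquad z=0,1.
$$
So $\mathcal C$ is bounded with probability at most $2\alpha+o(1)$. Since $2\alpha<1$ and ${\rm P}(\widehat\kappa\le\kappa_J)\to1$, it cannot be bounded whenever $\widehat\kappa\le\kappa_J$. ∎
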